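# Half-Duplex Cooperation with Message-Dependent Listening: High-SNR Sum Capacity for Weak or Strong Inter-User Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two half-duplex users that cooperate over a Gaussian multiple access channel and may decide, symbol by symbol, whether to listen or transmit. We determine the sum capacity up to a term that vanishes at high SNR. The ratio of the received powers is fixed, and each inter-user link is either weak or strong. A weak link has an SNR that tends to infinity but is at most half the direct SNR. A strong link has an SNR that is a fixed multiple, at least two, of the direct SNR. The answer is a single-letter expression, and for two weak links it does not depend on their gains. With equal received powers, weak links add between 0.20 and 0.34 bit to the classical sum capacity, whereas three-slot partial decode-forward adds nothing. We also show that, at every positive SNR, any nonzero inter-user gain strictly increases the sum capacity.

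## I. Introduction

Users that overhear each other can build up common information and send it coherently. Willems, van der Meulen and Schalkwijk [2] gave the basic rate region for this multiple access channel (MAC) with generalized feedback. Sendonaris et al. [3] developed its Gaussian version. Outer bounds based on dependence balance appear in [4], [5].

For half-duplex users, Abu Al Haija and Vu [1] proposed partial decode-forward over three time slots fixed in advance. They later gave an outer bound [6] and optimized the powers and durations [7]. Tuninetti [8] found the capacity region to within a constant gap. However, cooperation can add at most half a bit to the sum capacity, so a constant gap does not determine what it is worth. Moreover, the scheme of [1] gives no sum-rate gain unless some inter-user link is stronger than the corresponding direct link.

In this paper, the decision to listen may depend on a user's message and past observations. Kramer [9] introduced such switching for relay channels; see also [10], [11]. We obtain three results for this model.

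1. We find the sum capacity to within $o(1)$ at high SNR, for a fixed power ratio, when each link is weak or strong as defined above (Theorem 1). For two weak links the gain is a positive constant, however slowly the inter-user SNRs grow.
2. For two weak links, we find the boundary of the capacity region to within $o(1)$ along an interval of rays. This extends to every ray with positive rates if the inter-user SNRs become negligible compared with the direct SNRs (Theorem 2).
3. Every nonzero inter-user link increases the sum capacity at every positive SNR (Theorem 3).

In the high-SNR scheme, one user places a public message in a fine digit of its signal. Its partner listens at times determined by its own message, and masks that digit whenever it transmits. The partner knows which digits it missed, so it sees erasures. The destination does not know this, so it sees errors. The difference leaves the users with common information that can be sent coherently.

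Random alternation between listening and jamming was used for secrecy by Lai, El Gamal and Poor [12]. Our converse uses the conditional independence behind [4] and adapts the relay bound of El Gamal, Gohari and Nair [13]. It also uses Borell's reverse hypercontractivity [14], which Liu and Özgür [15] applied to relay channels. Theorem 3 is an analogue of the noisy-feedback theorem of Lapidoth and Wigger [16], and it uses a sign alternation as in [17].

Section II gives the model. Section III states the capacity results and analyzes the scheme. Section IV evaluates the gain for weak links, and Section V concludes. The converse is in the Appendix.

## II. Channel Model

Let $S_1,S_2>0$ be the users' SNRs at the destination, and let $S_{12},S_{21}$ be their SNRs at each other. Put
$$S=S_1+S_2,\quad \beta_k=\frac{S_k}{S},\quad \sigma^2=\frac1S,\quad a_1=\sqrt{\frac{S_{12}}{S_1}},\quad a_2=\sqrt{\frac{S_{21}}{S_2}}.$$
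In each channel use, user $k$ chooses a mode $L_k\in\{0,1\}$ and a real input $X_k$. If $L_k=1$, it listens and $X_k=0$. After scaling, the Gaussian channel of [1] becomes
$$
\begin{aligned}
Y&=X_1+X_2+\sigma Z,\\
Y_{12}&=a_1X_1+\sigma Z_1\quad\text{(received by user 2 if }L_2=1),\\
Y_{21}&=a_2X_2+\sigma Z_2\quad\text{(received by user 1 if }L_1=1).
\end{aligned}
$$
All noise samples are independent and standard normal. A transmitting user receives nothing, and no node is told another node's mode.

The messages $W_1,W_2$ are independent and uniform. At time $i$, the pair $(L_{ki},X_{ki})$ is a function of $W_k$ and the past observations of user $k$. The power constraints are $\frac1n\sum_i\mathbb E X_{ki}^2\le\beta_k$. The destination decodes from $Y^n$, and achievability means vanishing average error probability.

Let $C_{\rm sum}$ be the sum capacity. For $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, let $C_\lambda$ be the supremum of $R$ such that $(\lambda_1R,\lambda_2R)$ is achievable.

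Logarithms are natural. We write $C(x)=\frac12\log(1+x)$, $h_0=\frac12\log 2\pi e$ and $\ell_k=\log\max(1,a_k)$. The binary entropy function is $h_2$. Without cooperation, the sum capacity is $C(S)$.

## III. A Half-Duplex Scheme with Message-Dependent Listening

### A. Capacity at High SNR

A law of $(U,L_1,L_2,X_1,X_2)$, with $U$ in a Euclidean space, is *admissible* if:

- $(L_1,X_1)$ and $(L_2,X_2)$ are independent given $U$;
- $X_k=0$ whenever $L_k=1$, and $\mathbb EX_k^2\le\beta_k$;
- $\mathbb P(L_1=L_2=1)=0$.

Write $L=(L_1,L_2)$, $\pi_k=\mathbb P(L_k=1)$ and $Y_0=X_1+X_2$. Define
$$
\begin{aligned}
F_1&=H(L|U)+h(Y_0|U,L)-h_0+\pi_2\ell_1+\pi_1\ell_2,\\
F_2&=h(Y_0)-h_0,\\
g&=\sup\,\min(F_1,F_2),
\end{aligned}\tag{1}
$$
where the supremum is over admissible laws. Define $g_\lambda$ in the same way, with the extra constraints $\pi_1\le\lambda_2$ and $\pi_2\le\lambda_1$.

We fix $\beta_1,\beta_2>0$ and let $S\to\infty$. Link $k$ is *weak* if $a_k^2\le\frac12$ and $a_k^2S\to\infty$; here $a_k$ may vary with $S$. It is *strong* if $a_k$ is fixed and $a_k^2\ge2$.

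**Theorem 1.** *If each link is weak or strong, then*
$$C_{\rm sum}=C(S)+g+o(1).$$
*The bound $C_{\rm sum}\ge C(S)+g-o(1)$ also holds for all fixed $a_1,a_2>0$.*

For two weak links $\ell_1=\ell_2=0$, so $g$ depends only on $\beta_1$.

**Theorem 2.** *Let both links be weak and fix $\lambda$. If $\lambda_k\ge\beta_k/2$ for $k=1,2$, or if $a_1,a_2\to0$, then*
$$C_\lambda=C(S)+g_\lambda+o(1).$$

We will mix admissible laws by a coin toss that is included in $U$. Mixing averages $F_1$, the $\pi_k$ and the powers, and it gives at least the average of $F_2$. The *noncooperative law* has independent $\mathcal N(0,\beta_k)$ inputs and no listening. It has $F_1=F_2=0$.

### B. Encoding Technique

*1) Input distribution.* Call an admissible law *regular* if $U$ is finite and each $X_k$ has finite differential entropy given any event $\{U=u,L_k=0\}$ of positive probability.

**Lemma 1.** *The values $g$ and $g_\lambda$ are approached by regular laws. For $g_\lambda$, the constraints on the $\pi_k$ may be taken strict.*

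*Proof.* Start from a law with $F_1>-\infty$. A small admixture of the noncooperative law makes the constraints strict.

Next, add independent $\mathcal N(0,\epsilon)$ noise to $X_k$ whenever $L_k=0$. This does not decrease $h(Y_0|U,L)$. We have
$$h(Y_0)=h(Y_0|U,L)+I(U,L;Y_0),$$
and mutual information is lower semicontinuous. Hence any loss in $F_2$ vanishes as $\epsilon\to0$.

Now replace the law of $U$ by the empirical law of many independent samples. Almost surely, the conditional entropies, the $\pi_k$ and the powers converge, and the law of $(U,L,Y_0)$ converges weakly. The same semicontinuity argument controls $F_2$. Finally, scale both inputs by a factor tending to one to restore the power constraints. ∎

*2) Public layer.* Fix a regular law and a value $u$. By conditional independence, at most one user listens with positive probability given $U=u$. Call that user the *listener* and the other the *talker*. Let $X$ be the talker's input and $a$ the gain from talker to listener.

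For a small $q>0$ and a large integer $M$, define the digit
$$D(x)=\lfloor Mx/q\rfloor \bmod M.$$
The talker's public variable is
$$V=\begin{cases}D(X),&a\le1,\\ X\bmod q,&a>1.\end{cases}$$
In both cases $V$ determines $D(X)$. The listener's public variable is constant. If nobody listens given $u$, both are constant. This defines $V_1$ and $V_2$.

| | Listener listens | Listener transmits |
|---|---|---|
| Listener obtains | $D(X)$ | an erasure |
| Destination's digit $D(Y)$ | equals $D(X)$ | is independent of $D(X)$ |

*Table I: The public digit in the limit $S\to\infty$, followed by $q\to0$.*

### C. Decoding Technique

With the mode regarded as part of the input, the channel is a memoryless MAC with generalized feedback. We can therefore use the theorem of [2]. Each user decodes its partner's public message, the codeword $U$ carries the public messages of the previous block, and the destination decodes backward.

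For any $p(u)p(v_1,x_1|u)p(v_2,x_2|u)$, that theorem achieves $(R_{10}+R_{12},R_{20}+R_{21})$ in the closure of the region
$$
\begin{aligned}
R_{12}&\le I(V_1;Y_{12}|X_2,U),& R_{10}&\le I(X_1;Y|X_2,V_1,U),\\
R_{21}&\le I(V_2;Y_{21}|X_1,U),& R_{20}&\le I(X_2;Y|X_1,V_2,U),\\
R_1+R_2&\le I(X_1,X_2;Y),& R_{10}+R_{20}&\le I(X_1,X_2;Y|V_1,V_2,U).
\end{aligned}\tag{2}
$$
Here $X_k$ includes the mode, and an unheard output is an erasure.

For finite $U,V_1,V_2$, the theorem extends to our channel by the usual quantization of inputs and outputs [18]. The choice $V=X\bmod q$ follows by taking finer and finer quantizations of $V$.

The inputs are independent given $(V_1,V_2,U)$. Hence (2) achieves the sum rate $\min\{A,I(X_1,X_2;Y)\}$, where
$$A=I(V_1;Y_{12}|X_2,U)+I(V_2;Y_{21}|X_1,U)+I(X_1,X_2;Y|V_1,V_2,U).$$

### D. Rate Analysis

Since $h(Y)\ge h(Y_0)$, we have $I(X_1,X_2;Y)\ge\frac12\log S+F_2$.

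To bound $A$, condition throughout on $U=u$. A value with no listener contributes $h(Y)-h(\sigma Z)$, as required for $F_1$. For any other value, write $L$ for the listener's mode and let $p=\mathbb P(L=1)$. This mode is independent of $(X,V)$, so
$$h(Y|V)=h(Y|L)-I(V;Y|L)+H(L)-H(L|V,Y).$$
The contribution $A_u$ therefore satisfies
$$
\begin{aligned}
A_u+h(\sigma Z)={}&H(L)+h(Y|L)\\
&+p\left[I(V;X+\tfrac{\sigma}{a}Z)-I(V;X+\sigma Z)\right]\\
&-(1-p)I(V;Y|L=0)-H(L|V,Y).
\end{aligned}\tag{3}
$$
We have $h(Y|L)\ge h(Y_0|L)$. Three terms remain, and the last two are zero if $p=1$.

*1) The bracket tends to $\log\max(1,a)$.* Suppose $a\le1$. Both noise levels tend to zero and $X$ has a density. The digit is thus recovered with probability tending to one, and both terms tend to $H(D(X))$.

Suppose $a>1$. Let $\Lambda=\lfloor X/q\rfloor$, which has finite entropy. Then
$$I(V;X+\tau Z)+\log\tau=h(X+\tau Z)-h_0-I(\Lambda;X+\tau Z|V).$$
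As $\tau\to0$, this tends to the finite value $h(X)-h_0-H(\Lambda|V)$. So the bracket tends to $\log a$.

*2) Transmission masks the public layer.* Condition on $L=0$. By regularity, $I(X;Y_0)<\infty$. Let $\eta(q)$ be the relative entropy of the law of $(X\bmod q,Y_0)$ with respect to the product of the uniform law on $[0,q)$ and the law of $Y_0$. Then
$$
\begin{aligned}
\eta(q)&=\log q-h(X\bmod q\,|\,Y_0)\\
&\le\log q+H(\Lambda|Y_0)-h(X|Y_0)\\
&=[H(\Lambda)+\log q-h(X)]+[I(X;Y_0)-I(\Lambda;Y_0)].
\end{aligned}
$$
Along $q=2^{-m}$, the first bracket tends to zero by Rényi's theorem [19]. The second tends to zero because the partitions increase and generate the Borel sets. Data processing gives $I(V;Y|L=0)\le\eta(q)$.

*3) The public layer reveals the mode.* Guess $L=1$ exactly when $D(Y)=D(X)$. Given $L=1$, the guess is correct with probability tending to one. Given $L=0$, data processing and Pinsker's inequality bound its error probability by $1/M+\sqrt{\eta(q)}$. For large $M$ and small $q$, Fano's inequality gives
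$$\limsup_{S\to\infty}H(L|V,Y)\le h_2\!\left(1/M+\sqrt{\eta(q)}\right).$$

Average (3) over $u$. For any $\epsilon>0$, we can fix $q$ and $M$ so that $A\ge\frac12\log S+F_1-\epsilon$ for all large $S$. This proves achievability in Theorem 1.

For Theorem 2, eliminating the split rates from (2) leaves the two sum bounds and two individual bounds. The bound on $R_1$ is at least
$$I(X_1;Y|X_2,V_1,U)\ge I(X_1;X_1+\sigma Z|U,L_1)-\log M\ge\tfrac{1-\pi_1}{2}\log S-O(1).$$
Since $1-\pi_1>\lambda_1$, this bound is slack on the ray for large $S$. The same holds for user 2, which proves achievability in Theorem 2.

## IV. Weak Inter-User Links

### A. Size of the Gain

Let $\Gamma=(\sqrt{\beta_1}+\sqrt{\beta_2})^2$ be the power gain of fully coherent transmission.

**Proposition 1.** *If $\ell_1=\ell_2=0$, then*
$$-\tfrac12\log\!\left(1-0.49\,(1-\Gamma^{-1})\right)\le g\le\tfrac12\log\tfrac85 .$$

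*Proof.* For the upper bound, let $s=\mathbb E\operatorname{Var}(Y_0|U)$. At most one mode is random given $U$, so $F_1\le\log2+\frac12\log s$. Conditional independence gives $\mathbb EY_0^2\le s+2(1-s)$. Hence $e^{2\min(F_1,F_2)}\le\min(4s,2-s)\le\frac85$.

For the lower bound, the users listen only when the common signal is small. Let $G$ be standard normal, and put
$$\alpha=\mathbb P(|G|\le1),\qquad \theta=(1-4^{-\alpha})\,\mathbb E[G^2;|G|>1]>0.49.$$
Define $v$ by $1/v=1-\theta(1-\Gamma^{-1})$, and let $s=4^{-\alpha}v$ and $c=v-s$. Take $U=(G,J)$, where $J$ is independent of $G$ and $\mathbb P(J=k)=\beta_k$.

User $J$ always includes an independent $\mathcal N(0,s)$ term in its input. In addition:

- If $|G|\le1$, user $J$ sends $\sqrt c\,G$. The other user sends zero and listens with probability $\frac12$.
- If $|G|>1$, each user $k$ sends $\sqrt{c\beta_k/\Gamma}\,G$, and nobody listens.

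The power of user $k$ is $\beta_kv\,[1-\theta(1-\Gamma^{-1})]=\beta_k$, and $Y_0\sim\mathcal N(0,v)$. Thus $F_1=\alpha\log2+\frac12\log s=\frac12\log v=F_2$. ∎

For comparison, the sum rate in [1] is at most the quantity $I_2+I_4+I_7$ defined there. When $a_1,a_2\le1$, concavity bounds this by $C(S)$.

In full duplex, let each user spend a fraction $\epsilon$ of its power on fresh information, public for user 1 and private for user 2. The scheme of [3] then achieves
$$\min\left\{C(\epsilon S_{12})+C(\epsilon S_2),\ C\big(S+2(1-\epsilon)\sqrt{S_1S_2}\big)\right\}.$$
The full-duplex gain therefore tends to the largest possible value, $\frac12\log\Gamma$.

| Operation | Limiting sum-rate gain |
|---|---|
| Three-slot scheme of [1] | 0 |
| Half-duplex capacity | $g$, between 0.20 and 0.34 bit |
| Full-duplex capacity | 0.5 bit |

*Table II: Gain per real channel use for two weak links and $S_1=S_2\to\infty$.*

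### B. A Gain at Every SNR

**Theorem 3.** *If $S_1,S_2>0$ and $a_1+a_2>0$, then $C_{\rm sum}>C(S)$.*

The same conclusion follows for full-duplex users, who can run any half-duplex code.

*Proof.* Assume $a=a_1>0$, and rescale so that the noises have unit variance. It suffices to treat equal powers $P=S/2$. Indeed, that scheme can be used for a fraction $2\min(S_1,S_2)/S$ of the time, with the stronger user transmitting alone at power $S$ for the rest.

Fix a small $p>0$. Let $A_1,A_2$ be independent $\mathcal N(0,P')$ code symbols. Let $E=\{|A_2|\le t\}$, with $t$ chosen so that $\mathbb P(E)=p$. Then $\mathbb E[A_2^2;E]=O(p^3)$.

User 1 sends $A_1$ in two consecutive channel uses. In the first, user 2 listens on $E$ and otherwise sends $A_2$. In the second, it sends $-A_2+p\,1_E(aA_1+Z_1)$. The outputs are
$$
\begin{aligned}
Y'&=A_1+A_2-A_21_E+Z',\\
Y''&=A_1-A_2+p\,1_E(aA_1+Z_1)+Z''.
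\end{aligned}
$$
Forwarding costs power $O(p^3)$. We can therefore choose $P'=P-O(p^3)$ so that both power constraints hold strictly.

This defines an ordinary memoryless MAC with inputs $A_1,A_2$. Its output covariance matrix $\Sigma$ has entries
$$\Sigma_{11}=1+2P+O(p^3),\quad \Sigma_{22}=1+2P+2aPp^2+O(p^3),\quad \Sigma_{12}=O(p^2).$$
After linear regression of the outputs on $(A_1,A_2)$, the residual covariance is $\Sigma_0=I+O(p^3)$.

For Gaussian inputs, the mutual information is at least that of the jointly Gaussian law with the same covariance. The achievable sum rate per channel use is thus at least
$$\frac14\log\frac{\det\Sigma}{\det\Sigma_0}=C(2P)+\frac{aP}{2(1+2P)}\,p^2+O(p^3).$$
This exceeds $C(S)$ for small $p$. ∎

## V. Conclusion

For half-duplex users that can switch at every symbol, (1) gives the high-SNR sum capacity whenever each inter-user link is weak or strong. With weak links, the gain comes from the entropy of the listening times and is independent of the link gains. At finite SNR, every nonzero link gives some gain. Three questions remain open: the limit for $\frac12<a_k^2<2$, a closed form for $g$, and the exact capacity at finite SNR.

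## Appendix: Proof of the Converse

### A. Comparing the Two Receivers

**Lemma 2.** *Let $X$ take finitely many values, and let $N$ be standard normal and independent of $X$. Let $B$ be jointly distributed with $(X,N)$ in any way, and let $Z$ be standard normal and independent of $(X,N,B)$. Put $Y=X+Z$ and $O=aX+N$, where $a>0$ and $a\ne1$. With $\rho=\min(a,1/a)$ and $\kappa=\rho^2/(1-\rho^2)$,*
$$I(X;Y|B)-I(X;O|B)+I(X;O)\le I(X;Y)+\log\max(1,a)+\kappa I(N;B|X).\tag{4}$$

*Proof.* Let $\gamma$ be the standard normal law, let $G\sim\gamma$, and define $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,G)$. Borell's inequality [14] states that, for $f\ge0$,
$$\|T_\rho f\|_t\ge\|f\|_s\quad\text{if } t<s<1\text{ and }\rho^2\le\frac{1-s}{1-t}.$$
The norms are taken under $\gamma$, with $\|f\|_0=\exp\mathbb E_\gamma\log f$.

Take $(s,t)=(1-\rho^2,0)$ and $(s,t)=(0,-1/\kappa)$. Combine each case with the variational inequality $\mathbb E_\nu\phi\le D(\nu\|\gamma)+\log\mathbb E_\gamma e^\phi$, where $D(\cdot\|\cdot)$ is relative entropy. For any law $\nu$, this gives
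$$\mathbb E_\nu\log f\le\mathbb E_\gamma\log T_\rho f+(1+\kappa)D(\nu\|\gamma),\tag{5}$$
$$\mathbb E_\nu\log T_\rho f\ge\mathbb E_\gamma\log f-\kappa D(\nu\|\gamma).\tag{6}$$
We take $\nu$ to be the law of $N$ given $(X,B)=(x,b)$. The average of $D(\nu\|\gamma)$ is $d=I(N;B|X)=I(O;B|X)$, which we may assume finite.

*Case $a<1$.* Let $r_b(o)=p(o|b)/p(o)$ and $f(z)=r_b(ax+z)$. Then $T_af(z)=s_b(x+z)$, where
$$s_b(y)=\mathbb E\,r_b(ay+\sqrt{1-a^2}\,G).$$
The variable $aY+\sqrt{1-a^2}\,G$ has the law of $O$, so $s_b$ has mean one under the law of $Y$. Hence $\mathbb E\log s_B(Y)\le I(B;Y)$. Averaging (5) gives
$$I(B;O)\le I(B;Y)+(1+\kappa)d.$$
The left side of (4) equals $I(X;Y)-I(B;Y)+I(B;O)-d$, so (4) follows.

*Case $a>1$.* Let $p_b(x|y)$ be the posterior of $X$ given $(Y,B)=(y,b)$, and put $f(z)=p_b(x|x+z)$. Define a distribution on $x$ by
$$\tilde p_b(x|o)=\mathbb E\,p_b(x\,|\,o/a+\sqrt{1-a^{-2}}\,G).$$
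It satisfies $\tilde p_b(x|ax+z)=T_{1/a}f(z)$. Averaging (6) gives
$$-H(X|O,B)\ge\mathbb E\log\tilde p_B(X|O)\ge-H(X|Y,B)-\kappa d.$$
Also $I(X;O)\le I(X;Y)+\log a$, because $h(X+N/a)\le h(X+Z)$. Together these prove (4). ∎

### B. An Outer Bound at Finite SNR

Let $\kappa$ be the larger of the constants in Lemma 2 for $a_1$ and $a_2$. For weak or strong links, $\kappa\le1$.

Fix a code and write $W=(W_1,W_2)$. Let $L^{(i)}$ be the pair of modes at time $i$, and let $O_i$ contain the samples received by the listening users. Put $Q_i=(L^{(i)},O_i)$ and $B_i=Y_{i+1}^n$.

The mode and input of user $k$ at time $i$ are functions of $(W_k,Q^{i-1})$. The likelihood of $Q^{i-1}$ given $W$ is a product of mode indicators and Gaussian densities, each involving only one message. Hence $W_1$ and $W_2$ are independent given $Q^{i-1}$.

Let $J$ be a uniform time index and $U=(J,Q^{J-1})$. Let $L,X_1,X_2,Y$ be the variables at time $J$, and let $\pi_k=\mathbb P(L_k=1)$. Define
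$$r=\tfrac1nI(W;Y^n)-\tfrac12\log S,\qquad \delta=\tfrac1nI(Q^n;Y^n|W).$$
Since $I(W,Q^n;Y^n)=h(Y^n)-nh(\sigma Z)$, we have
$$r\le h(Y)-h_0-\delta.\tag{7}$$

For a second bound, telescope the sequence $I(W;Q^i,Y_{i+1}^n)$ to obtain
$$I(W;Y^n)=\sum_i\left[I(W;Y_i|Q^{i-1},B_i)-I(W;Q_i|Q^{i-1},B_i)+I(W;Q_i|Q^{i-1})\right].$$
Enlarge $Y_i$ to $(L^{(i)},Y_i)$ in the first term. The two occurrences of $H(L^{(i)}|Q^{i-1},B_i)$ then cancel. With $E_i=(Q^{i-1},L^{(i)})$, the $i$th summand is at most
$$H(L^{(i)}|Q^{i-1})+\left[I(W;Y_i|E_i,B_i)-I(W;O_i|E_i,B_i)+I(W;O_i|E_i)\right].$$

Condition on a value of $E_i$. The destination's noise at time $i$ is independent of $(W,Q^n,B_i)$. There are three cases.

- If both users transmit, the bracket is at most $h(Y_i)-h(\sigma Z)$.
- If both listen, the bracket is at most $0=h(Y_i)-h(\sigma Z)$.
- If only user $k$ transmits, replace $W$ by $X_{ki}$. The positive terms are unchanged, and the subtracted term cannot increase. Let $N$ be the listener's noise. Lemma 2, after scaling by $\sigma$, bounds the bracket by
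$$h(Y_i)-h(\sigma Z)+\ell_k+\kappa I(N;B_i|X_{ki}).$$

In the last case $N$ is independent of $W$, so
$$I(N;B_i|X_{ki})\le I(N;B_i,W)=I(O_i;B_i|W).$$
After averaging over $E_i$ and summing over $i$, these terms total at most $\sum_iI(Q_i;Y^n|W,Q^{i-1})=n\delta$. Therefore
$$r\le H(L|U)+h(Y|U,L)-h_0+\pi_2\ell_1+\pi_1\ell_2+\kappa\delta.\tag{8}$$

### C. Converse for Theorem 1

For each $S$, Fano's inequality provides a code with $r\ge C_{\rm sum}-C(S)-o(1)$. In particular, $r\ge-o(1)$. Since $\mathbb EY^2\le3$ for large $S$, (7) shows that $r$ and $\delta$ are bounded.

Let $\epsilon=\mathbb P(L_1=L_2=1)$. On this event $Y=\sigma Z$, so
$$h(Y|U,L)-h_0\le\epsilon\log\sigma+\tfrac{1-\epsilon}{2}\log\tfrac{3}{1-\epsilon}.$$
By (8), $\epsilon=O(1/\log S)$.

We now construct an admissible law. Let $p_k(u)=\mathbb P(L_k=1|U=u)$. For each $u$, choose a user with the smaller $p_k(u)$, set its mode to zero, and add $\sigma Z$ to its input. Conditional independence is preserved, and the new inputs sum to $Y$.

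The new mode pair $L'$ is a function of $(U,L)$, and
$$\mathbb P(L'\ne L)=\mathbb E\min(p_1,p_2)\le\sqrt{\mathbb E\,p_1p_2}=\sqrt\epsilon.$$
It follows that $h(Y|U,L')\ge h(Y|U,L)$ and $H(L'|U)\ge H(L|U)-h_2(\sqrt\epsilon)$. Each $\pi_k$ decreases by at most $\sqrt\epsilon$. Scaling both inputs by $1-O(\sigma^2)$ restores the power constraints. By (7) and (8), the resulting admissible law satisfies
$$r'\le F_1+\kappa\delta,\qquad r'\le F_2-\delta,\qquad\text{where } r'=r-o(1).\tag{9}$$

It remains to show that $g\ge r'$. Since $g\ge0$, assume $r'>0$. As $\kappa\le1$, (9) gives $F_2\ge r'$ and $F_1+F_2\ge2r'$. Also $r'\le F_2\le\frac12\log2$. If $F_1\ge r'$, we are done.

Otherwise, consider the following reference law. The variable $U$ selects user $k$ with probability $\beta_k$. That user sends a standard normal symbol, while the other sends zero and listens with probability $\frac12$. This law is admissible, with
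$$F_1^\circ\ge\log2\ge2r',\qquad F_2^\circ=0.$$
Mix it with the law in (9) so that $F_1$ equals $r'$. Both laws have $F_1+F_2\ge2r'$, so the mixture has $F_2\ge r'$. Hence $g\ge r'$. ∎

### D. Converse for Theorem 2

Choose codes on the ray whose sum rates are within $o(1)$ of $C_\lambda$. For large $S$, the classical MAC gives $C_\lambda\ge C(S)$, so the derivation of (9) applies.

Given $(W_2,Q^{i-1})$, the input of user 2 is known. When user 1 listens, $(Y_i,Q_i)$ reveals nothing new about $W_1$ beyond its mode. The Gaussian entropy bound and concavity give
$$\tfrac1nI(W_1;Y^n,Q^n|W_2)\le\log2+(1-\pi_1)\,C\!\left(\tfrac{2S}{1-\pi_1}\right)\le\tfrac{1-\pi_1}{2}\log S+O(1).$$
Fano's inequality then yields $\pi_1\le\lambda_2+o(1)$, and likewise $\pi_2\le\lambda_1+o(1)$. Mixing in the noncooperative law with weight $o(1)$ enforces both constraints exactly and changes (9) by $o(1)$.

If $a_1,a_2\to0$, then $\kappa\delta\to0$, and (9) gives $r\le g_\lambda+o(1)$.

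If instead $\lambda_k\ge\beta_k/2$ for both $k$, note that the reference law has $\pi_1=\beta_2/2$ and $\pi_2=\beta_1/2$. It therefore meets both constraints, and the mixing argument of Part C gives $r'\le g_\lambda$. ∎

## References

[1] A. Abu Al Haija and M. Vu, "A half-duplex cooperative scheme with partial decode-forward relaying," *Proc. IEEE ISIT*, 2011; arXiv:1106.0488.

[2] F. M. J. Willems, E. C. van der Meulen and J. P. M. Schalkwijk, "Achievable rate region for the multiple access channel with generalized feedback," *Proc. Allerton Conf.*, 1983.

[3] A. Sendonaris, E. Erkip and B. Aazhang, "User cooperation diversity, Part I: System description," *IEEE Trans. Commun.*, 2003.

[4] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[5] R. Tandon and S. Ulukus, "Dependence balance based outer bounds for Gaussian networks with cooperation and feedback," *IEEE Trans. Inf. Theory*, 2011.

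[6] A. Abu Al Haija and M. Vu, "Achievable rates and outer bound for the half-duplex MAC with generalized feedback," arXiv:1108.0024.

[7] A. Abu Al Haija and M. Vu, "Rate maximization for half-duplex multiple access with cooperating transmitters," arXiv:1203.1588.

[8] D. Tuninetti, "The capacity of the Gaussian cooperative two-user multiple access channel to within a constant gap," arXiv:1209.4238.

[9] G. Kramer, "Models and theory for relay channels with receive constraints," *Proc. Allerton Conf.*, 2004.

[10] M. Cardone, D. Tuninetti, R. Knopp and U. Salim, "On Gaussian half-duplex relay networks," arXiv:1301.5522.

[11] N. Zlatanov, V. Jamali and R. Schober, "On the capacity of the two-hop half-duplex relay channel," *Proc. IEEE GLOBECOM*, 2015.

[12] L. Lai, H. El Gamal and H. V. Poor, "The wiretap channel with feedback: Encryption over the channel," *IEEE Trans. Inf. Theory*, 2008.

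[13] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[14] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[15] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303.

[16] A. Lapidoth and M. Wigger, "On the AWGN MAC with imperfect feedback," *IEEE Trans. Inf. Theory*, 2010.

[17] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[19] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.
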